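# Extreme change-point detection in series of any length

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability of finding the exact location of a single change in a series of $n\ge3$ independent observations, when both distributions are unknown and the $n-1$ locations are equally likely. We construct a randomized rank rule which, for any two continuous distributions on $\mathbb R$, is correct with probability exactly
$$\frac1{n-1}+\frac{n(n-2)}{n^2-1}\,\omega^2,$$
where $\omega^2$ is their squared Cramér–von Mises distance. The margin over chance known for three points therefore persists, without decay, at every length. The construction rests on an inequality for random lattice paths. It implies that, for binary data, some randomized rule finds the change with probability exactly $R^2$, the fraction of the sample variance that the change explains. We also bound the room for improvement. For binary data, we attain more than $2/3$ of the best possible coefficient of the squared jump. For every pair of univariate Gaussians, the margin of the rank rule is within an absolute constant factor of the best among rules that never lose to chance.

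## I. Introduction

Suppose that $Y_1,\dots,Y_n$ are independent, that the first $k$ have distribution $P$, and that the others have distribution $Q$. We know neither distribution and must name $k\in\{1,\dots,n-1\}$. For a possibly randomized rule, let $S_k(P,Q)$ be the probability that it answers $k$ when the change is at $k$. With no reason to favor one location, we judge it by its accuracy
$$\mathrm{Acc}(P,Q)=\frac1{n-1}\sum_{k=1}^{n-1}S_k(P,Q).$$
A blind guess has accuracy $1/(n-1)$. We call the excess over this value the *margin*.

Bleakley [1] posed the case $n=3$ and studied the nearest-neighbor rule for Gaussians. Bleakley and Ramdas [2] completed the Gaussian analysis and showed that this rule can lose to chance for other distributions. They also found kernel, random-question and order rules with a positive margin whenever $P\ne Q$. With three points there is only one observation to classify. In a longer series there are $n-2$, and the decisions made about them must fit together into a single cut.

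Work on longer series gives guarantees of other kinds. These include limit laws and asymptotic probabilities of exact recovery [3, 4], rates of localization [5, 6, 7], and distribution-free confidence sets [8, 9]. This theory suggests that a jump of size $\delta$ can be located exactly with probability of order $\delta^2$, once $n$ is large enough for the jump to be detected. It does not decide whether chance can be beaten at every fixed $n$ when the change is arbitrarily small.

We address two questions: (1) can one rule beat chance for all $P\neq Q$, by a margin that does not shrink with $n$, and (2) how large can that margin be? We answer (1) with exact formulas, one of which reduces at $n=3$ to the random-question formula of [2]. We answer (2) up to constant factors for binary and Gaussian data. We also determine the locations at which chance can be beaten without a prior on $k$. Our rules are randomized and are obtained by solving a finite linear program. We have no closed form for them, and the best constants for $n\ge4$ remain open.

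Throughout, $n\ge3$ and $\ell=n-k$.

## II. A general theorem

For distributions $P,Q$ on $\mathbb R$ with continuous cdfs $F,G$, put
$$\omega^2=\int(F-G)^2\,dF=\int(F-G)^2\,dG .$$
The integrals agree because $\int(F-G)^2\,d(F-G)=0$. This classical quantity vanishes only when $P=Q$.

**Theorem II.1.** *For every $n\geq 3$ there is a randomized rule, using only the ranks of the observations, such that for all $P,Q$ on $\mathbb R$ with continuous cdfs,*
$$\mathrm{Acc}(P,Q)=\frac1{n-1}+\frac{n(n-2)}{n^2-1}\,\omega^2 .$$

**Remark II.1.** The coefficient of $\omega^2$ increases from $3/8$ towards $1$ as $n$ grows. If $P$ lies entirely to the left of $Q$, then $\omega^2=1/3$. No rule can therefore guarantee a coefficient above $3(n-2)/(n-1)$, which is at most four times ours.

The proof, in Section IV, goes through binary data.

## III. The binary setting

Let $w\in\{0,1\}^n$ be a word with $s$ ones and $z$ zeros. Cutting it after position $k$ produces a *table* $T_k=(a,b,a',b')$. Here $a,b$ count the ones and zeros on the left, and $a',b'$ count those on the right. A table determines $k$, $s$ and $z$. We call it *interior* if $1\le k\le n-1$.

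For an interior table with $sz>0$, the fraction of variance explained by the cut is
$$R^2(T_k)=\frac{(ab'-a'b)^2}{k\ell sz}=1-\frac n{sz}\left(\frac{ab}k+\frac{a'b'}\ell\right).\tag{1}$$
For a constant word we set $R^2=1/(n-1)$.

### I. Finding the change with probability $R^2$

**Theorem III.1.** *For every $n\ge3$ there is a randomized rule $\hat k$ on $\{0,1\}^n$ with the following property. Let $1\le k\le n-1$, and let the law of the word be invariant under permutations of its first $k$ letters and under permutations of its last $n-k$ letters. Then*
$$\mathbb P(\hat k=k\mid T_k)=R^2(T_k).$$

The difficulty is that one rule must achieve this for all $k$ at once, although $\sum_kR^2(T_k)$ can be much larger than $1$ for a given word.

Fix $s,z\ge1$ and draw a word uniformly among those with $s$ ones and $z$ zeros. Its tables $T_0,\dots,T_n$ trace a random lattice path and form a Markov chain. Write $\pi(T)$ for the probability that the path visits $T$.

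**Lemma III.1.** *For every set $\mathcal F$ of interior tables with totals $s,z\geq 1$,*
$$\sum_{T\in\mathcal F}\pi(T)R^2(T)\le\mathbb P(\text{the path visits }\mathcal F).\tag{2}$$
*When $\mathcal F$ contains all such tables, both sides equal $1$.*

**Remark III.1.** If no path visits $\mathcal F$ twice, (2) holds without the factor $R^2$. That is the counting argument in Lubell's proof of the LYM inequality [10]. The lemma says that the factor $R^2$ compensates for repeated visits to an arbitrary set.

**Proof of Lemma III.1.**

*Step 1: writing $R^2$ as a mean increment.* For $1\le j\le n$, let $\theta_j$ be the fraction of the letters different from $w_j$ that occur before position $j$. Then $0\le\theta_j\le1$, $\theta_1=0$ and $\theta_n=1$.

Condition on an interior table $T_k=T=(a,b,a',b')$. For both $j=k$ and $j=k+1$,
$$\theta_j=\begin{cases}b/z&\text{if }w_j=1,\\ a/s&\text{if }w_j=0.\end{cases}\tag{3}$$
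Moreover, $w_k=1$ with probability $a/k$, and $w_{k+1}=1$ with probability $a'/\ell$. Hence
$$\mathbb E[\theta_{k+1}-\theta_k\mid T_k=T]=\Big(\frac as-\frac bz\Big)\Big(\frac ak-\frac{a'}\ell\Big)=R^2(T).\tag{4}$$
Summing over all interior tables gives $\sum_T\pi(T)R^2(T)=\mathbb E[\theta_n-\theta_1]=1$. This is the last assertion of the lemma.

*Step 2: a martingale bound.* Let $I$ be the indicator that the path visits $\mathcal F$, and define
$$N_k=\mathbb E[I\mid T_0,\dots,T_k],\qquad G_k=\mathbb E[I\mid T_{k-1},T_k],\qquad g_k=\mathbb E[I\mid T_k].$$
Given $T_{k-1}$, the earlier tables are independent of $T_k$. Thus $\mathbb E[N_k-N_{k-1}\mid T_{k-1},T_k]=G_k-g_{k-1}$, and Jensen's inequality gives
$$\mathbb E(N_k-N_{k-1})^2\ge\mathbb E(G_k-g_{k-1})^2=\mathbb EG_k^2-\mathbb Eg_{k-1}^2 .$$
The left sides, for $k=1,\dots,n$, sum to $\mathbb EI-g_0^2$. Therefore
$$\mathbb EI\ \ge\ \sum_{k=1}^n\mathbb EG_k^2-\sum_{k=1}^{n-1}\mathbb Eg_k^2 .$$
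We now share each $G_k^2$ between its two tables, giving the fraction $\theta_k$ to $T_{k-1}$ and the rest to $T_k$. Since $\theta_1=0$ and $\theta_n=1$, the two end tables receive nothing. We obtain
$$\mathbb EI\ge\sum_{T\text{ interior}}\pi(T)\,\mathcal E(T),\tag{5}$$
where
$$\mathcal E(T)=\mathbb E\big[(1-\theta_k)G_k^2+\theta_{k+1}G_{k+1}^2-g_k^2\,\big|\,T_k=T\big].$$
If $T\in\mathcal F$, then $G_k=G_{k+1}=g_k=1$ on $\{T_k=T\}$, so $\mathcal E(T)=R^2(T)$ by (4). It remains to prove that $\mathcal E(T)\ge0$ for every interior table.

*Step 3: positivity.* In this step all expectations are conditional on $T_k=T$. Then $g=g_k$ is a constant, and $\mathbb EG_k=\mathbb EG_{k+1}=g$.

If $a=0$ or $b=0$, the first $k$ letters are equal. So $\theta_k=0$, and $\mathcal E(T)\ge\mathbb EG_k^2-g^2\ge0$. If $a'=0$ or $b'=0$, then $\theta_{k+1}=1$, and the same argument applies to $G_{k+1}$.

Suppose now that all four entries are positive, and put
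$$e=aba'+abb'+aa'b'+ba'b' .$$
Grouping the terms in two ways gives
$$e=aa'z+bb's=k\,a'b'+\ell\,ab.\tag{6}$$
By (3) and the first grouping,
$$\mathbb E\frac1{1-\theta_k}=\frac1k\Big(\frac{az}{b'}+\frac{bs}{a'}\Big)=\frac e{k\,a'b'},\qquad
\mathbb E\frac1{\theta_{k+1}}=\frac1\ell\Big(\frac{a'z}b+\frac{b's}a\Big)=\frac e{\ell\,ab}.$$
The Cauchy–Schwarz inequality then yields
$$\mathbb E[(1-\theta_k)G_k^2]\ge\frac{k\,a'b'}e\,g^2,\qquad \mathbb E[\theta_{k+1}G_{k+1}^2]\ge\frac{\ell\,ab}e\,g^2 .$$
By the second grouping in (6), the right sides add up to exactly $g^2$. Thus $\mathcal E(T)\ge0$, and (5) proves (2). $\square$

**Proof of Theorem III.1.** On a constant word, guess blindly. For the other words we use the supply–demand theorem [11]. It concerns a finite bipartite graph with nonnegative supplies on one side and nonnegative demands on the other, the two totals being equal. The supplies can be shipped along the edges so as to meet every demand exactly if and only if each set of demand vertices asks for no more than the total supply of its neighbors.

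Fix $s,z\ge1$. Give each word with these totals the supply $1/\binom ns$. Give each interior table the demand $\pi(T)R^2(T)$, and join each word to the interior tables on its path. Lemma III.1 is exactly the condition of the theorem, so a shipment exists.

On seeing $w$, answer $k$ with probability $\psi_k(w)$, the fraction of the supply of $w$ that is shipped to $T_k(w)$. These probabilities sum to $1$. Since the demand of $T$ is met, the average of $\psi_k$ over the words with $T_k=T$ is $R^2(T)$. Under the invariance assumption, the word is uniform on this set given $T_k=T$. $\square$

**Remark III.2.** No rule does at least as well on every table and better on one. For any rule and fixed totals, the conditional success probabilities, weighted by $\pi(T)$, sum to $1$.

**Remark III.3.** Passing from inequalities like (2) to a randomized selection rule is a standard step, familiar from Border's theorem on auctions [12]. The new ingredient is the inequality itself.

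### II. Better than a blind guess

Now let $P$ and $Q$ be Bernoulli distributions with means $p$ and $q$. Write
$$\delta=p-q,\qquad M=\lfloor n^2/4\rfloor,\qquad c_n=\frac{n(n+1)}{6M}.$$
Then $c_3=1$, $c_4=c_5=5/6$, and $c_n>2/3$ for all $n$.

**Theorem III.2.** *For every $n\ge3$ there is a randomized rule on binary data such that, for all $p,q\in[0,1]$,*
$$\mathrm{Acc}(P,Q)=\frac1{n-1}+c_n\,\frac{n-2}{n-1}\,\delta^2 .$$
*If $c_n$ is replaced by a constant greater than $1$, no rule reaches this accuracy for all $p,q$.*

**Proof.** The last statement follows by taking $p=1$ and $q=0$.

For the first, note that $sz\le M$. Use the rule of Theorem III.1 with probability $sz/M$, and otherwise guess blindly. Since $sz$ is a function of $T_k$,
$$S_k=\frac1{n-1}+\frac1M\,\mathbb E\Big[sz\,R^2(T_k)-\frac{sz}{n-1}\Big].$$
Put $v_p=p(1-p)$ and $v_q=q(1-q)$. From $szR^2=k\ell(a/k-a'/\ell)^2$ and $sz=\sum_{i<j}(w_i-w_j)^2$ we get
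$$\mathbb E[szR^2]=k\ell\delta^2+\ell v_p+kv_q,\qquad \mathbb E[sz]=k\ell\delta^2+(n-1)(kv_p+\ell v_q).$$
Consequently,
$$S_k=\frac1{n-1}+\frac1M\Big[\frac{n-2}{n-1}\,k\ell\,\delta^2+(\ell-k)(v_p-v_q)\Big].\tag{7}$$
Over $k=1,\dots,n-1$, the average of $\ell-k$ is $0$ and that of $k\ell$ is $n(n+1)/6$. $\square$

### III. One location at a time

The last term in (7) can push an individual $S_k$ below chance. The same effect appears in [1], where the nearest-neighbor rule succeeds about 44.5% of the time at one of the two locations for a certain Gaussian pair. We can remove this effect, at the cost of the margin at the two end locations. That cost is unavoidable.

**Theorem III.3.** *Call a rule* unbiased *if $S_k(P,Q)\ge1/(n-1)$ for all $k$, $P$ and $Q$.*

*(i) On binary data there is an unbiased rule such that, for all $p,q$ and all $2\le k\le n-2$,*
$$S_k\ge\frac1{n-1}+\frac45\,\frac{k(n-k)}{n^2}\,\delta^2 .$$

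*(ii) On any sample space, every unbiased rule has $S_1=S_{n-1}=1/(n-1)$ for all $P,Q$.*

*(iii) If an unbiased rule on binary data has $S_k\ge1/(n-1)+\gamma\delta^2$ for some $k$ and all $p,q$, then*
$$\gamma\le\frac{4\min(k,n-k)\,(1+\log 2n)}{n-1}.$$

Thus (i) is optimal at each location up to a logarithmic factor. Since $\gamma\le1$ always, it is optimal up to a constant when $k/n$ stays away from $0$ and $1$. For $n=3$, part (ii) is a form of the impossibility result for unknown class priors in [2].

**Proof.** (i) Let $V=(w_1-w_n)(1-w_2-w_{n-1})$, which lies in $[-1,1]$. Its two factors are independent, so
$$\mathbb EV=\begin{cases}v_p-v_q+\delta^2&\text{if }k=1,\\ v_p-v_q&\text{if }2\le k\le n-2,\\ v_p-v_q-\delta^2&\text{if }k=n-1.\end{cases}$$
Consider the rule that answers $j$ with probability
$$\frac1{n-1}\Big(1-\frac{n-2j}{n-2}\,V\Big).$$
These numbers are nonnegative and sum to $1$. Put $K=M+(n-1)(n-2)$. Use the rule of Theorem III.2 with probability $M/K$, and this new rule otherwise. By (7), the mixture has
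$$S_k=\frac1{n-1}+\frac1K\Big[\frac{n-2}{n-1}\,k\ell\,\delta^2+(\ell-k)(v_p-v_q-\mathbb EV)\Big].$$
The bracket vanishes for $k=1$ and $k=n-1$. For the other $k$, its second term vanishes. The bound follows from
$$\frac{n-1}{n-2}K=M+\frac M{n-2}+(n-1)^2\le\frac{n^2}4+\frac{3n}4+(n-1)^2\le\frac{5n^2}4 .$$

(ii) When the two distributions coincide, the $S_k$ sum to $1$, so unbiasedness forces each to equal $1/(n-1)$. Let $Q_\eta=\eta P+(1-\eta)Q$ with $0<\eta<1$. Since $S_1$ is affine in its first argument,
$$\frac1{n-1}=S_1(Q_\eta,Q_\eta)=\eta\,S_1(P,Q_\eta)+(1-\eta)\,S_1(Q,Q_\eta).$$
Both probabilities on the right are at least $1/(n-1)$, so $S_1(P,Q_\eta)=1/(n-1)$. Now let $\eta\to0$. The case $k=n-1$ is symmetric.

(iii) By symmetry we may assume $k\le n/2$. Take $q=1/2$ and $p=(1+t)/2$. Let $\psi_k(w)$ be the probability of answering $k$, let $\xi_i=2w_i-1$, and let $U=\xi_1+\dots+\xi_k$. Writing $\mathbb E_0$ for expectation under fair coin flips, we have $\mathbb E_0\psi_k=1/(n-1)$ and
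$$S_k=\mathbb E_0\Big[\psi_k\prod_{i\le k}(1+t\xi_i)\Big].$$
Average the hypothesis over $\pm t$ and let $t\to0$. The terms in $t^2$ give $\gamma/4\le\frac12\mathbb E_0[\psi_k(U^2-k)]$. By Hoeffding's inequality,
$$\gamma\le2\,\mathbb E_0[\psi_kU^2]\le2\int_0^\infty\min\Big(\frac1{n-1},\,2e^{-x/(2k)}\Big)dx=\frac{4k\,(1+\log(2n-2))}{n-1}.\qquad\square$$

## IV. The real-valued setting

**Proof of Theorem II.1.** Let $r_1,\dots,r_n$ be the ranks. Independently of the data, draw $t\in\{1,\dots,n-1\}$ with probability $6t(n-t)/(n(n^2-1))$. Apply the rule of Theorem III.1 to the word $w_i=\mathbf 1\{r_i\le t\}$.

For each $t$, this word has the required invariance, and $sz=t(n-t)$. A pair $i<j$ receives different letters for exactly $|r_i-r_j|$ values of $t$. The second expression in (1) therefore gives
$$S_k=1-\frac6{n^2-1}\,\mathbb E\Big[\frac1k\sum_{i<j\le k}|r_i-r_j|+\frac1\ell\sum_{k<i<j}|r_i-r_j|\Big].\tag{8}$$

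Let $\alpha=2\int F(1-F)\,dG$ be the probability that a draw from $Q$ falls between two draws from $P$. Define $\beta=2\int G(1-G)\,dF$ symmetrically. The quantity $|r_i-r_j|$ is one plus the number of observations between $Y_i$ and $Y_j$. Hence, for $i<j\le k$,
$$\mathbb E|r_i-r_j|=1+\frac{k-2}3+\ell\alpha=\frac{n+1}3-\ell\Big(\frac13-\alpha\Big).$$
For $k<i<j$ the value is likewise $\frac{n+1}3-k(\frac13-\beta)$. Substituting in (8),
$$S_k=\frac1{n-1}+\frac3{n^2-1}\Big[(k-1)\ell\Big(\frac13-\alpha\Big)+k(\ell-1)\Big(\frac13-\beta\Big)\Big].\tag{9}$$

We next use an identity that goes back to Lehmann [13]. Put $J=\int F^2dG+\int G^2dF$. Integration by parts gives $2\int FG\,d(F+G)=2-J$ and $\int F\,dG+\int G\,dF=1$. Thus
$$2\omega^2=\int(F-G)^2\,d(F+G)=2J-\tfrac43,\qquad \alpha+\beta=2-2J=\tfrac23-2\omega^2.\tag{10}$$
Both $(k-1)\ell$ and $k(\ell-1)$ average to $n(n-2)/6$ over $k$. Averaging (9) and using (10) proves the theorem. $\square$

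**Remark IV.1.** With ties broken at random, the same rule beats chance for all distinct Borel distributions on $\mathbb R$. To see this, let $H=(F+G)/2$ and replace each observation $y$ by an independent uniform point of $[H(y-),H(y)]$. The ranks of the new points are distributed as the tie-broken ranks of the old ones. The two new distributions average to the uniform distribution, so their cdfs are continuous. They are distinct because the quantile function of $H$ recovers $y$ almost surely. Theorem II.1 applies to them.

## V. The Gaussian setting

We return to the distributions studied in [1]. With equal variances, the rank rule needs no averaging over locations.

**Corollary V.1.** *If $P$ and $Q$ are univariate Gaussians with the same positive variance and different means, the rule of Theorem II.1 satisfies, for every $1\le k\le n-1$,*
$$S_k=\frac1{n-1}+\frac{3\,(2k(n-k)-n)}{n^2-1}\,\omega^2>\frac1{n-1}.$$

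**Proof.** A reflection exchanges $P$ and $Q$, so $\alpha=\beta=\frac13-\omega^2$ by (10). Insert this in (9), and note that $2k\ell-n\ge n-2>0$. $\square$

To see how much better another rule could do, we prove a bound that holds on any sample space. Let $h=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance.

**Theorem V.1.** *Let $n\ge3$ and let $P,Q$ be any two distributions. Every rule with $\mathrm{Acc}(Q,P)\ge1/(n-1)$ satisfies*
$$\mathrm{Acc}(P,Q)\le\frac1{n-1}+75\,h .$$

The rule may be designed for this particular pair. We require only that it not lose to chance when the two distributions appear in the opposite order.

**Proof.** For $0\le j\le n$, let $f_j$ be the density of $P^{\otimes j}\otimes Q^{\otimes(n-j)}$ with respect to $(P+Q)^{\otimes n}$. We first show that, for $i+m\le n$,
$$\Big\|\max_{0\le j\le m}\big|\sqrt{f_{i+j}}-\sqrt{f_i}\big|\Big\|_2\le2\sqrt{2mh}+mh.\tag{11}$$
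By mixing a little of each distribution into the other and passing to the limit, we may assume that $P$ and $Q$ are mutually absolutely continuous. Under $f_i$, the ratio $L_j=\sqrt{f_{i+j}/f_i}$ is then a product of $j$ independent factors with mean $1-h$ and second moment $1$. Write
$$L_j-1=\sum_{r=1}^j\big(L_r-(1-h)L_{r-1}\big)-h\sum_{r=0}^{j-1}L_r .$$
The first sum is a martingale whose increments have variance at most $2h$. By Doob's inequality, its maximal absolute value has $L^2$ norm at most $2\sqrt{2mh}$. The maximal absolute value of the second term has norm at most $mh$. This proves (11).

*Case $nh\le1/2$.* Define $\tilde f_j$ like $f_j$, with $P$ and $Q$ exchanged. The function $\sqrt{f_j\tilde f_j}$ does not depend on $j$, and its integral is at most $1$. Hence
$$(n-1)\big(\mathrm{Acc}(P,Q)+\mathrm{Acc}(Q,P)\big)\le\int\max_j(f_j+\tilde f_j)\le2+\int\max_j\Big(\sqrt{f_j}-\sqrt{\tilde f_j}\Big)^2 .$$
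By (11), $\max_j|\sqrt{f_j}-\sqrt{f_0}|$ has norm at most $5\sqrt{nh/2}$. Since $\tilde f_n=f_0$, reversing time gives the same bound with $\tilde f_j$ in place of $f_j$. The last integral is therefore at most $50nh$. So the two margins sum to at most $50nh/(n-1)\le75h$, and the second is nonnegative by assumption.

*Case $nh>1/2$.* Let $m=\lfloor1/(2h)\rfloor$. Split the locations into at most $1+2h(n-1)$ blocks, each consisting of at most $m+1$ consecutive locations. By (11), each block $B$ has $\int\max_{j\in B}f_j\le(7/2)^2<13$. Since $1/(n-1)<3h$,
$$\mathrm{Acc}(P,Q)\le\frac1{n-1}\int\max_{1\le j\le n-1}f_j\le13\Big(\frac1{n-1}+2h\Big)\le65h.\qquad\square$$

**Corollary V.2.** *There is an absolute constant $c>0$ such that, for every $n\ge3$ and every pair of nondegenerate univariate Gaussians, with equal or unequal variances, the rule of Theorem II.1 has margin at least $ch$. A rule that never loses to chance on such pairs has margin at most $75h$.*

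**Proof.** The second statement is Theorem V.1. For the first, note that $\omega^2$ and $h$ are symmetric in $P,Q$ and invariant under invertible affine maps. We may thus take $Q=\mathcal N(0,1)$ and $P=\mathcal N(-u,\sigma^2)$, with $u\ge0$ and $0<\sigma\le1$. Put $d=\min(1,\,u+1-\sigma)$. Then
$$h=1-\sqrt{\frac{2\sigma}{1+\sigma^2}}\,\exp\Big(-\frac{u^2}{4(1+\sigma^2)}\Big)\le\min\Big(1,\,(1-\sigma)^2+\frac{u^2}4\Big)\le d^2 .$$
Let $W$ be standard Gaussian, with density $\phi$ and cdf $\Phi$. We have $\omega^2=\mathbb E(\Phi(W)-\Phi(\sigma W-u))^2$. When $1\le W\le2$, we have $\sigma W-u\le W-d$ and $[W-d,W]\subset[0,2]$. Therefore
$$\omega^2\ge(\Phi(2)-\Phi(1))\,\phi(2)^2\,d^2 .$$
The margin in Theorem II.1 is at least $3\omega^2/8$, which completes the proof. $\square$

## VI. More general cases

The random questions of [2] carry the binary results to other spaces. Let $(A_j)$ be a countable family of measurable sets, and let $(\lambda_j)$ be positive weights summing to $1$. Put
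$$D(P,Q)=\sum_j\lambda_j\big(P(A_j)-Q(A_j)\big)^2 .$$
On a countably generated measurable space we may take $(A_j)$ to be a generating $\pi$-system, and then $D(P,Q)>0$ whenever $P\ne Q$. This covers $\mathbb R^d$ and every separable metric space.

**Corollary VI.1.** *For every $n\ge3$ and every such family, there is a randomized rule with*
$$\mathrm{Acc}(P,Q)=\frac1{n-1}+c_n\,\frac{n-2}{n-1}\,D(P,Q)\quad\text{for all }P,Q.$$
*There is also an unbiased rule with $S_k\ge\frac1{n-1}+\frac{4k(n-k)}{5n^2}D(P,Q)$ for all $P,Q$ and all $2\le k\le n-2$.*

**Proof.** Draw $j$ with probability $\lambda_j$, independently of the data. Apply Theorem III.2 or Theorem III.3(i) to the word $w_i=\mathbf 1\{Y_i\in A_j\}$, and average over $j$. $\square$

**Remark VI.1.** At $n=3$ the first formula reads $\frac12+\frac12D(P,Q)$, which is the random-question theorem of [2].

We end with two statements that we have not proved. The first would close the gap in Theorem III.2.

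**Conjecture VI.1.** *For every $n\ge4$, some rule on binary data has accuracy at least $\frac1{n-1}+\frac{n-2}{n-1}(p-q)^2$ for all $p,q$.*

The second concerns the least-squares criterion considered in [1]. Step 3 of the proof of Lemma III.1 relies on the data taking only two values, so a different argument would be needed.

**Conjecture VI.2.** *Theorem III.1 holds for real-valued data, with $T_k$ replaced by the two unordered segments and $R^2$ by the fraction of the sample variance explained by their means.*
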